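\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}

\newcommand{\Dom}{\operatorname{Dom}}
\newcommand{\essinf}{\operatorname*{ess\,inf}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Proof}{\noindent{\bf Proof.}\ }
\newcommand{\fine}{~~\rule{1mm}{2mm}\par\medskip}

\title{Controllability to zero with moving controls\\ for equations with memory of fractional type}
\author{Claude}
\date{Autonomous unpublished manuscript}

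\begin{document}
\maketitle

\begin{abstract}
We study the equation $K*w'=\Delta w+N*\Delta w+\chi_QF$ in a smooth bounded region. The kernels are sectorial and of fractional type, and the control $F\in L^\infty(0,T;L^2)$ acts on a measurable space-time set $Q$. We ask whether every square integrable initial condition can be steered to hit zero at a time $T$ which is not a zero of an explicit analytic function (no time is excluded for the Caputo equation). If $N=0$, this is possible if and only if $Q$ fills a fixed fraction of every diffusion cylinder which ends at time $T$. Such a set reaches every state that can be reached from the whole region, and it also controls globally Lipschitz semilinear equations. In particular a small ball which moves with bounded speed is never sufficient, while a suitable motion with speed of order $1/(T-t)$ is. If instead $N\ne0$, it is sufficient that almost every point be visited for a time bounded from below, and this is necessary when $Q$ ends before time $T$.
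\end{abstract}

\section{Introduction}

The subject of this paper is the following diffusion process with two memory kernels:
\begin{equation}\label{eq:model}
\begin{gathered}
\int_0^t K(t-s)w'(s)\dd s=\Delta w(t)+\int_0^t N(t-s)\Delta w(s)\dd s+\chi_QF(t)\,,\\
w(0)=w_0\in L^2(\Omega)\,,\qquad w=0\ \text{ on }\partial\Omega\,.
\end{gathered}
\end{equation}
The region $\Omega\subseteq\R^n$ is bounded, with smooth boundary. The control $F$ belongs to $L^\infty(0,T;L^2(\Omega))$, and $\chi_Q$ is the characteristic function of a measurable \emph{active set} $Q\subseteq\Omega\times(0,T)$. So, the part of $\Omega$ on which we act may change in time in an arbitrary way.

Throughout the paper the kernels $K=k_0\delta+K_0$ and $N$ satisfy Assumption~\ref{ass} below ($\delta$ is the Dirac delta). Two examples to keep in mind, with $\alpha,\beta\in(0,1)$, are
\begin{equation}\label{eq:examples}
K(t)=\frac{t^{-\alpha}}{\Gamma(1-\alpha)}\,,\quad N=0\qquad\text{and}\qquad
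K=\delta\,,\quad N(t)=\frac{t^{\beta-1}}{\Gamma(\beta)}\,.
\end{equation}
The first one is the Caputo equation $D^\alpha w=\Delta w+\chi_QF$. The second one is a Coleman--Gurtin equation with a weakly singular kernel.

The heat equation can be controlled to zero from every set $Q$ of positive measure~\cite{AEWZ}. Pandolfi~\cite{P} studied Eq.~\eqref{eq:model} with smooth controls in a fixed subregion. He proved that approximate controllability is preserved by the memory while controllability to zero is lost, except possibly at isolated times, unless the system reduces to the heat equation. \emph{Our goal is to find the active sets which give controllability to zero in spite of the memory.}

The statements involve two objects which depend only on the kernels and are defined in Sect.~\ref{sec:ass}. The first is the \emph{diffusion length} $r(h)$ which corresponds to a time $h$. It is $h^{\alpha/2}$ and $h^{1/2}$ in the two examples. The second is the set $\cZ$ of \emph{exceptional times} introduced in~\cite{P}. It is empty in both examples, and for $N=0$ it is the set of the zeros of $K_0$.

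\begin{Definition}
{\rm The reachable set $\cR_Q$ is the set of the values $w(T)$ obtained with $w_0=0$ and $F\in L^\infty(0,T;L^2(\Omega))$. The system is \emph{controllable to zero} when for every $w_0\in L^2(\Omega)$ there is a control in this class such that $w(T)=0$.}
\end{Definition}

We measure the size of $Q$ in two ways ($|\cdot|$ is the Lebesgue measure).

\begin{Definition}
{\rm For $x\in\Omega$ and $0<h\le T$, the \emph{visiting time} and the \emph{final density} are
\[
\ell(x)=\bigl|\{t:\ (x,t)\in Q\}\bigr|\,,\qquad
D(x,h)=\frac{\bigl|Q\cap\bigl(B(x,r(h))\times(T-h,T)\bigr)\bigr|}{h\,|B(x,r(h))|}\,.
\]
We put $\ell=0$ outside $\Omega$ and denote by $\ell_h(x)$ the mean of $\ell$ on $B(x,r(h))$. The set $Q$ is \emph{thick at $T$} when
\[
\inf\{D(x,h):\ x\in\Omega\,,\ 0<h\le T\}>0\,.
\]
It \emph{ends before $T$} when $Q\subseteq\Omega\times(0,T')$ for some $T'<T$.}
\end{Definition}

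Our main result identifies all the measurable sets which give controllability to zero when the flux has no memory and $T\notin\cZ$.

\begin{Theorem}\label{th:main}
Let $N=0$. Consider the following properties:
\begin{enumerate}
\item\label{it:thick} $Q$ is thick at $T$;
\item\label{it:dom} $H^2(\Omega)\cap H^1_0(\Omega)\subseteq\cR_Q$;
\item\label{it:full} $\cR_Q=\cR_{\Omega\times(0,T)}$;
\item\label{it:null} the system is controllable to zero.
\end{enumerate}
The first three are equivalent and they imply the fourth. If $T\notin\cZ$, all four are equivalent.
\end{Theorem}

Memory in the flux provides a second way of acting on the final state, and the answer changes.

\begin{Theorem}\label{th:flux}
Let $N\ne0$.
\begin{enumerate}
\item\label{it:suff} Suppose that for some $\gamma>0$
\begin{equation}\label{eq:suff}
D(x,h)+\ell(x)\ge\gamma\qquad\text{for a.e. }x\in\Omega\text{ and every }h\in(0,T]\,.
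\end{equation}
Then $H^2(\Omega)\cap H^1_0(\Omega)\subseteq\cR_Q$ and the system is controllable to zero.
\item\label{it:nec} If $T\notin\cZ$ and the system is controllable to zero, then for some $\gamma>0$
\begin{equation}\label{eq:nec}
D(x,h)+\ell_h(x)\ge\gamma\qquad\text{for every }x\in\Omega\text{ and every }h\in(0,T]\,.
\end{equation}
\item\label{it:equiv} The two conditions are equivalent if $\ell$ is uniformly continuous in $\Omega$. If $Q$ ends before $T$, both are equivalent to $\essinf_\Omega\ell>0$.
\end{enumerate}
\end{Theorem}

When $N=0$, a lower bound on the visiting time still controls the regular initial conditions.

\begin{Theorem}\label{th:regular}
Let $N=0$ and let $K_0$ be not constant.
\begin{enumerate}
\item\label{it:reg1} If $\essinf_\Omega\ell>0$, then $w_0$ can be steered to zero at time $T$ whenever
\begin{equation}\label{eq:regular}
K_0(T)\,w_0\in H^2(\Omega)\cap H^1_0(\Omega)\,.
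\end{equation}
\item\label{it:reg2} If $Q$ ends before $T$, then~\eqref{eq:regular} is necessary. If furthermore $T\notin\cZ$ and every $w_0\in H^2(\Omega)\cap H^1_0(\Omega)$ can be steered to zero, then $\essinf_\Omega\ell>0$.
\end{enumerate}
\end{Theorem}

So, for these kernels, a set which ends before $T$ and has $\essinf\ell>0$ gives controllability to zero precisely when $T\in\cZ$. Hence the restriction $T\notin\cZ$ in Theorem~\ref{th:main} cannot be removed.

For fixed regions and moving balls the conditions take the following form.

\begin{Corollary}\label{cor}
Let $T\notin\cZ$.
\begin{enumerate}
\item\label{it:fixed} Let $Q=\omega\times(0,T)$ with $\omega$ measurable. The system is controllable to zero if and only if $|\Omega\setminus\omega|=0$.
\end{enumerate}
Let now $Q=\{(x,t)\in\Omega\times(0,T):\ |x-\xi(t)|<r_0\}$, with $0<2r_0<\operatorname{diam}\Omega$.
\begin{enumerate}\setcounter{enumi}{1}
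\item\label{it:ballflux} Let $N\ne0$, let $\xi$ be Lipschitz on $[0,T]$ and let $\omega=\Omega\cap B(\xi(T),r_0)$ be empty or have Lipschitz boundary. The system is controllable to zero if and only if $\essinf_{\Omega\setminus\omega}\ell>0$.
\item\label{it:speed} Let $N=0$ and let $\xi$ be locally Lipschitz on $[0,T)$. If the system is controllable to zero, then there is $c>0$ such that
\[
\int_0^{T-h}|\xi'(t)|\dd t\ge c\log\frac1h\qquad\text{for small }h\,.
\]
Conversely, for every $r_0$ there is a path with $|\xi'(t)|\le C/(T-t)$ which gives controllability to zero.
\end{enumerate}
\end{Corollary}

In short, \emph{the two kernels have different roles. With memory in the flux, it is enough to sweep the region once. If only the time derivative has memory (and $T\notin\cZ$), the control has to come back near every point at every time scale as $t\to T$.}

Three limits of these results should be noted. The solution hits zero at time $T$, but it need not remain there. The necessary conditions refer to controls which are bounded in time (but see Remark~\ref{rem:Lp}). Finally, if $N\ne0$ and $Q$ is a general measurable set, we do not close the gap between~\eqref{eq:suff} and~\eqref{eq:nec}.

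The assumptions are in Sect.~\ref{sec:ass} and earlier work is described in Sect.~\ref{sec:previous}. The sufficient conditions are proved in Sect.~\ref{sec:suff} and the necessary ones in Sect.~\ref{sec:nec}. Sect.~\ref{sec:cons} contains the proof of Corollary~\ref{cor} and the application to semilinear equations. Auxiliary results are proved in the appendices.

\subsection{The assumptions and the representation of the solutions}\label{sec:ass}

Let $L=-\Delta$ in $L^2(\Omega)$, with $\Dom L=H^2(\Omega)\cap H^1_0(\Omega)$. This operator is selfadjoint and positive, and $L^{-1}$ is compact. A hat denotes the Laplace transform, and we put
\[
J(\lambda)=1+\hat N(\lambda)\,,\qquad \phi(\lambda)=\frac{\lambda\hat K(\lambda)}{J(\lambda)}\,.
\]

\begin{Assumption}[On the kernels]\label{ass}
{\rm We have $K=k_0\delta+K_0$ with $k_0\ge0$. The functions $K_0$ and $N$ are real, and their Laplace integrals converge absolutely in a right half plane. There are $\theta\in(0,\pi/2)$, $\lambda_0>0$, $\nu\in(0,1]$ and $C>0$ such that $\hat K$ and $\hat N$ extend holomorphically to a neighborhood of
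\[
S=\{\lambda:\ |\lambda|\ge\lambda_0\,,\ |\arg\lambda|\le\pi/2+\theta\}\,,
\]
and the following hold in $S$:
\begin{enumerate}
\item $\hat K$ is bounded and $|\hat N(\lambda)|\le\min\{1/2,\,C|\lambda|^{-\nu}\}$;
\item $|\arg\phi(\lambda)|\le\pi-\theta$;
\item $1/C\le|\phi(\lambda)|\,r(1/|\lambda|)^2\le C$, where $r$ is a positive function on $(0,+\infty)$ such that
\begin{equation}\label{eq:scaling}
p^\nu\le\frac{r(ph)}{r(h)}\le p\qquad\text{for }p\ge1\,,\ h>0\,.
\end{equation}
\end{enumerate}}
\end{Assumption}

One such function $r$ is fixed and called the diffusion length. By~\eqref{eq:scaling} it is an increasing homeomorphism of $(0,+\infty)$. Since $\hat K$ is bounded, $r(h)\ge c\sqrt h$ for small $h$. Note also that $\phi$ is positive on $[\lambda_0,+\infty)$ and tends to $+\infty$.

We use the solution formula of~\cite{P}:
\begin{equation}\label{eq:solution}
w(t)=E(t)w_0+\int_0^t\cE(t-s)\chi_QF(s)\dd s\,.
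\end{equation}
Here $E(t)=E(t,L)$ and $\cE(t)=\cE(t,L)$ where, for $\mu>0$ and with $\partial S$ oriented upward,
\[
E(t,\mu)=\frac1{2\pi i}\int_{\partial S}\frac{e^{\lambda t}\hat K(\lambda)\dd\lambda}{J(\lambda)(\phi(\lambda)+\mu)}\,,\qquad
\cE(t,\mu)=\frac1{2\pi i}\int_{\partial S}\frac{e^{\lambda t}\dd\lambda}{J(\lambda)(\phi(\lambda)+\mu)}\,.
\]
For $t>0$ these operators are selfadjoint. We also introduce $Z(t,\mu)=\mu\cE(t,\mu)$, $Z(t)=L\cE(t)$ and
\[
R(t)=\frac1{2\pi i}\int_{\partial S}e^{\lambda t}\frac{\hat N(\lambda)}{J(\lambda)}\dd\lambda\,,\qquad
\Psi(t)=\frac1{2\pi i}\int_{\partial S}e^{\lambda t}\frac{\hat K(\lambda)}{J(\lambda)}\dd\lambda\,.
\]
The function $R$ is the resolvent kernel of $N$. The exceptional set is
\[
\cZ=\{t>0:\ \Psi(t)=0\}\,.
\]
It is discrete in $(0,+\infty)$ unless $\Psi\equiv0$, as happens for the heat equation.

The next lemma is proved in Appendix~\ref{app:kernel}.

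\begin{Lemma}\label{lem:kernel}
The functions $R$, $\Psi$ and the operator valued function $Z$ are holomorphic in $\Sigma=\{\tau\ne0:\ |\arg\tau|<\theta/2\}$. Furthermore:
\begin{enumerate}
\item for $\tau\in\Sigma$ and $\mu>0$ we have, with $b(\tau)=Ce^{2\lambda_0|\tau|}/|\tau|$,
\begin{equation}\label{eq:bounds}
\begin{gathered}
|Z(\tau,\mu)|\le b(\tau)\,\mu\, r(|\tau|)^2\,,\qquad
|Z(\tau,\mu)+R(\tau)|\le\frac{b(\tau)}{\mu\, r(|\tau|)^2}\,,\\
|R(\tau)|\le b(\tau)|\tau|^\nu\,;
\end{gathered}
\end{equation}
\item for $\lambda>2\lambda_0$ the Laplace transforms of $Z(\cdot,\mu)$ and $R$ are $\mu/[J(\phi+\mu)]$ and $\hat N/J$. In particular $R\equiv0$ if and only if $N=0$;
\item\label{it:E} $E(t)$ is bounded on $(0,T]$ and $\mu E(T,\mu)=\Psi(T)+O(1/\mu)$;
\item\label{it:second} if $N=0$, then $\Psi=K_0$ and $\mu Z(\tau,\mu)=-K_0'(\tau)+O(1/\mu)$, uniformly on compact subsets of $\Sigma$.
\end{enumerate}
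\end{Lemma}

When $N=0$ we always identify $K_0$ with its analytic representative $\Psi$. From~\eqref{eq:bounds} we get $\|\cE(\tau)\|\le C\tau^{2\nu-1}$ on $(0,T]$, so that~\eqref{eq:solution} defines $w(t)$ for every $t\in(0,T]$. An example in~\cite{P} shows that this may fail for square integrable $F$, which is the reason for our choice of the controls. Item~\ref{it:E} gives $E(T)w_0\in\Dom L$. Hence \emph{the inclusion $\Dom L\subseteq\cR_Q$ implies controllability to zero.}

\begin{Remark}[On the notations]
{\rm The norm of $L^2(\Omega)$ is $\|\cdot\|$ and that of $L^\infty(0,T;L^2(\Omega))$ is $\|\cdot\|_\infty$. The letters $C$ and $c$ denote positive constants which may change from line to line. The space of the finite linear combinations of eigenfunctions of $L$ is $\cP$. We put $\iota=0$ if $N=0$ and $\iota=1$ otherwise.

We may assume that $Q$ is a Borel set. We denote by $\chi_\tau$ the characteristic function of $\{x:\ (x,T-\tau)\in Q\}$ and we put
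\[
\Lambda H=\int_0^T\cE(T-t)H(t)\dd t\,,\qquad
\cO(y;a,b)=\int_a^b\|\chi_\tau Z(\tau)y\|\dd\tau\,,
\]
and $\cO(y)=\cO(y;0,T)$.}
\end{Remark}

\subsubsection{Discussion of the assumptions}

Assumption~\ref{ass} concerns only large $|\lambda|$. It differs from the sector conditions in~\cite{P} because we add the power bound on $\hat N$ and the two-sided bound on $\phi$. It holds, with $\theta=\pi/8$ and $\lambda_0$ large, in the following cases.
\begin{enumerate}
\item In the sector $|\arg\lambda|<3\pi/4$ we have $\lambda\hat K(\lambda)=k\lambda^\alpha(1+o(1))$ and $\hat N(\lambda)=O(|\lambda|^{-\beta})$ at infinity, with $k>0$, $0<\alpha\le1$, $\beta>0$. Then $r(h)=h^{\alpha/2}$. This covers the three model cases of~\cite{P}, multi-term and tempered fractional derivatives, and Prony sums (for $N$, and for $K_0$ when $k_0>0$).
\item The derivative has uniformly distributed order, $\lambda\hat K(\lambda)=\int_0^1\lambda^\alpha\dd\alpha$, and $N$ is as above. Then $r(h)^2=h\max\{2,\log(1/h)\}$.
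\end{enumerate}
In the first example in~\eqref{eq:examples} we have $\Psi=K>0$. In the second one $\Psi(t)=-R(t)=-t^{\beta-1}E_{\beta,\beta}(-t^\beta)<0$, where $E_{\beta,\beta}$ is the Mittag-Leffler function. Instead, $K=\delta+(1-t)e^{-t}$ and $N=0$ give $\cZ=\{1\}$.

\subsection{Comments on previous results}\label{sec:previous}

For a fixed control region and regular kernels, lack of controllability to zero is proved in~\cite{GI,HP}. Approximate controllability of the Caputo equation is in~\cite{FY}, and~\cite{P} treats both questions for Eq.~\eqref{eq:model}. The function $\Psi$ and its use as an obstruction come from~\cite{P}. L\"u and Zuazua~\cite{LZ} proved that time-fractional systems cannot be brought to rest, even if the control acts everywhere.

The result closest to Theorem~\ref{th:main} is due to Chorfi, Et-tahri and Maniar~\cite{CEM}. They study the Caputo equation with the same controls as here and $Q=\omega\times(0,T)$. They prove that controllability to zero fails if $\Omega\setminus\overline\omega\ne\emptyset$ and holds if $\omega=\Omega$, and they disprove an earlier claim of observability from general measurable sets. In smooth regions, Theorem~\ref{th:main} contains these two cases and decides all the others.

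Moving controls were used for viscoelastic and parabolic systems with memory in~\cite{MRR,CRZ,CZZ}. The condition $\essinf\ell>0$ is due to Wang, Zhang and Zuazua~\cite{WZZ2}, whose work is based on the decomposition in~\cite{WZZ1}. They consider the heat equation with a memory term of order zero in space, whose kernel is analytic up to $t=0$, and they prove that this condition is equivalent to a two-sided observability inequality. Lemma~\ref{lem:sweep} and Theorem~\ref{th:regular} adapt their scheme. Theorem~\ref{th:main} shows that their condition is not sufficient for the Caputo equation with $L^2$ data.

Thickness at $T$ is an analogue of Luecking's condition for the dominating sets of the Bergman spaces~\cite{Lu}. The use of analyticity in time to treat measurable sets is well known, see~\cite{AEWZ}. The localized energy inequality~\eqref{eq:saw} is modelled on the classical estimates of the area integral in sawtooth regions~\cite[Ch.~VII]{St}.

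\section{Controllability to the target $0$: the sufficient conditions}\label{sec:suff}

In this section we prove the positive statements of Theorems~\ref{th:main}, \ref{th:flux} and~\ref{th:regular}. There are four steps:
\begin{enumerate}
\item we pass to the dual problem and estimate a single band of frequencies;
\item for $N=0$ we add the estimates of all the bands;
\item we study the points which are visited for a long time;
\item for $N\ne0$ we combine the first and the third step.
\end{enumerate}

\emph{We begin with the first step.}

\begin{Lemma}\label{lem:dual}
Let $w_1\in L^2(\Omega)$, $0<h\le T$ and $c\ge0$. There is a control $F$, equal to zero for $t<T-h$, such that $\|F\|_\infty\le c$ and $\Lambda(\chi_QF)=w_1$, if and only if
\[
|\langle w_1,Ly\rangle|\le c\,\cO(y;0,h)\qquad\text{for every }y\in\cP\,.
\]
In this case the inequality holds for every $y\in\Dom L$.
\end{Lemma}
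\Proof For such a control and $y\in\Dom L$ we have
\[
\langle\Lambda(\chi_QF),Ly\rangle=\int_0^h\langle F(T-\tau),\chi_\tau Z(\tau)y\rangle\dd\tau\,.
\]
This gives the inequality. Conversely, the inequality shows that $\chi_\tau Z(\tau)y\mapsto\langle w_1,Ly\rangle$ is a functional of norm at most $c$ on a subspace of $L^1(0,h;L^2(\Omega))$. A Hahn--Banach extension provides $F$, because $L\cP$ is dense in $L^2(\Omega)$.\fine

We fix $\gamma\in(0,1)$ and introduce, for $0<h\le T$,
\[
G_h=\Bigl\{x\in\Omega:\ \int_0^h\chi_\tau(x)\dd\tau\ge\frac{\gamma h}2\Bigr\}\,,\qquad \cO_h(y)=\cO(y;\gamma h/4,h)\,.
\]
If $D(x,h)\ge\gamma$ and $B=B(x,r(h))$, Fubini's theorem gives $\gamma h|B|\le h|G_h\cap B|+\gamma h|B|/2$. So,
\begin{equation}\label{eq:Gthick}
D(x,h)\ge\gamma\quad\Longrightarrow\quad|G_h\cap B(x,r(h))|\ge\frac\gamma2\,|B(x,r(h))|\,.
\end{equation}
The errors will be measured by
\[
\cN_h(y)=\|q(r(h)^2L)y\|+\iota\,h^{\nu/2}\|y\|\,,\qquad q(t)=\min\{t,t^{-1/4}\}\,.
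\]
Note that
\begin{equation}\label{eq:q}
q(pt)\le\max\{p,p^{-1/4}\}\,q(t)\qquad\text{for }p,t>0\,.
\end{equation}

In general $Z(\tau)y$ is not analytic in $x$, so smallness cannot be propagated in space in the usual way. The following lemma replaces this property. It says that on $G_h$ we observe, up to a small error, \emph{every} filtered version of $y$ at the scale $r(h)$. Its proof is postponed to the end of the section.

\begin{Lemma}\label{lem:band}
Let $m$ be a function on $(0,+\infty)$ such that $m/q$ extends continuously to $[0,+\infty)$ and tends to zero at infinity. For every $\epsilon>0$ there are $C$ and $h_0\in(0,\min\{1,T\}]$ such that
\[
\|\one_{G_h}m(r(h)^2L)y\|\le C\,\cO_h(y)+\epsilon\,\cN_h(y)\qquad\text{for }0<h\le h_0\,,\ y\in\cP\,.
\]
\end{Lemma}

\emph{We pass to the second step.} We choose a filter whose wavelength is much larger than $r(h)$, so that the Poincar\'e inequality carries the information from $G_h$ to $\Omega$.

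\begin{Lemma}\label{lem:cost}
Let $N=0$ and let $Q$ be thick at $T$. There is $C_*$ such that the following holds for every $h\in(0,T]$. Let $w_1\in\Dom L$ and let $H\in L^\infty(0,T;L^2(\Omega))$ be zero for $t<T-h$. Then there is a control $F$, equal to zero for $t<T-h$, such that
\[
\Lambda(\chi_QF)=w_1+\Lambda H\,,\qquad
\|F\|_\infty\le C_*\Bigl(\|Lw_1\|+\frac{\|w_1\|}{r(h)^2}+\|H\|_\infty\Bigr)\,.
\]
\end{Lemma}
\Proof Let $D\ge\gamma$ and $y\in\cP$. For $j\in\mathbb Z$ we put
\[
\psi(t)=\frac t{1+t}-\frac t{2+t}\,,\qquad\psi_j=\psi(2^{-j}L)\,,\qquad q_j=q(2^{-j}L)\,.
\]
The sums $S_i=\sum_{j\ge i}\|\psi_jy\|$ are finite. We claim that, with an absolute constant $C_1$,
\begin{equation}\label{eq:schur}
\|L(2^i+L)^{-1}y\|\le S_i\,,\qquad\sum_{j\ge i}\|q_jy\|\le C_1S_i\,.
\end{equation}
The first inequality holds because $\sum_{j\ge i}\psi_jy$ telescopes to $L(2^i+L)^{-1}y$. For the second one, we divide $(0,+\infty)$ into $I_i=(0,2^{i+1})$ and $I_k=[2^k,2^{k+1})$, $k>i$. Since $\psi(t)\ge t/12$ for $t<2$, we have
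\[
q(2^{-j}\mu)\le12\cdot2^{-|j-k|/4}\,\psi(2^{-k}\mu)\qquad\text{for }\mu\in I_k\,,\quad j,k\ge i\,.
\]
Hence $\|q_jy\|\le12\sum_{k\ge i}2^{-|j-k|/4}\|\psi_ky\|$, and we sum over $j$.

Let $\eta\in(0,1)$ and define $h_j$ by $r(h_j)=\eta2^{-j/2}$. From~\eqref{eq:scaling},
\begin{equation}\label{eq:hj}
2^{1/2}\le h_j/h_{j+1}\le2^{1/(2\nu)}\,.
\end{equation}
We extend $\psi_jy$ by zero and use Lemma~\ref{lem:space} with $X=\Omega$ and $k=1$. This is allowed by~\eqref{eq:Gthick} when $h_j\le T$. Since $t^{1/2}\psi(t)\le q(t)$, we get
\[
\|\psi_jy\|\le C_2\bigl(\|\one_{G_{h_j}}\psi_jy\|+\eta\|q_jy\|\bigr)\,,
\]
where $C_2$ depends only on $\gamma$ and $n$. We fix $\eta$ so that $4C_1C_2\eta\le1$.

Now we apply Lemma~\ref{lem:band} with $m(t)=\psi(t/\eta^2)$ and $\epsilon=\eta^{3/2}$. By~\eqref{eq:q}, $\cN_{h_j}(y)\le\eta^{-1/2}\|q_jy\|$, and so
\[
\|\psi_jy\|\le C\,\cO_{h_j}(y)+\frac1{2C_1}\|q_jy\|\qquad\text{if }h_j\le h_0\,.
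\]
Let $i$ be the least integer such that $h_i\le\min\{h,h_0\}$. We sum over $j\ge i$. The intervals $(\gamma h_j/4,h_j)$ have bounded overlap by~\eqref{eq:hj}, and the last term is absorbed thanks to~\eqref{eq:schur}. We obtain $S_i\le C\,\cO(y;0,h)$.

The ratio $h/h_i$ is bounded independently of $h$. By~\eqref{eq:bounds} (with $R=0$) and~\eqref{eq:q}, we have $\|Z(\tau)y\|\le C\|q_jy\|/\tau$ on $[h_{j+1},h_j]$ for $j\ge i$, and $\|Z(\tau)y\|\le C\|q_iy\|/\tau$ on $[h_i,h]$. Using~\eqref{eq:schur} again, we conclude that
\begin{equation}\label{eq:dominating}
\|L(2^i+L)^{-1}y\|+\int_0^h\|Z(\tau)y\|\dd\tau\le CS_i\le C\,\cO(y;0,h)\,,
\end{equation}
with $C$ independent of $h$. Finally $2^i\le Cr(h)^{-2}$ and
\[
|\langle w_1+\Lambda H,Ly\rangle|\le\|(2^i+L)w_1\|\,\|L(2^i+L)^{-1}y\|+\|H\|_\infty\int_0^h\|Z(\tau)y\|\dd\tau\,.
\]
The result follows from~\eqref{eq:dominating} and Lemma~\ref{lem:dual}.\fine

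The choice $h=T$ shows that \emph{property~\ref{it:thick} of Theorem~\ref{th:main} implies the other three.} Since $\partial\Omega$ is smooth, $\Omega\times(0,T)$ is thick at $T$. So property~\ref{it:full} implies property~\ref{it:dom}.

\emph{Now we take the third step.} We treat two cases together:
\[
\begin{array}{lll}
N\ne0: & k=1\,, & \Theta=R\,;\\
N=0\text{ and }K_0\text{ not constant}: & k=2\,, & \Theta=K_0'\,.
\end{array}
\]
In both cases $\Theta$ is analytic and not identically zero. By Lemma~\ref{lem:kernel}, the operators $Y(\tau)=L^k\cE(\tau)$ are bounded and, uniformly on compact subsets of $\Sigma$,
\begin{equation}\label{eq:leading}
\|Y(\tau)y+\Theta(\tau)y\|\le C\|L^{-1}y\|\,.
\end{equation}
The different values of $k$ explain the different roles of the two kernels. For $T\notin\cZ$ the free evolution gains exactly two derivatives. A control applied away from time $T$ gains two derivatives if $N\ne0$, but four if $N=0$.

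\begin{Lemma}\label{lem:sweep}
In both cases the following hold.
\begin{enumerate}
\item\label{it:sw1} If $\ell\ge\gamma$ a.e.\ on a measurable set $W$, then
\[
\|\one_Wy\|\le C\bigl(\cO(L^{k-1}y)+\|L^{-1}y\|\bigr)\qquad\text{for }y\in\cP\,.
\]
\item\label{it:sw2} If this inequality holds with $W=\Omega$ and if $\ell>0$ a.e.\ in $\Omega$, then $\Dom L^k\subseteq\cR_Q$.
\end{enumerate}
\end{Lemma}
\Proof We choose a compact set $I\subseteq(0,T]$ which contains no zero of $\Theta$, with $|(0,T)\setminus I|\le\gamma/2$. Then $\int_I\chi_\tau\dd\tau\ge\gamma/2$ a.e.\ on $W$. Minkowski's inequality gives
\[
\frac\gamma2\|\one_Wy\|\le\int_I\|\chi_\tau y\|\dd\tau\le C\int_I\|\chi_\tau\Theta(\tau)y\|\dd\tau\,,
\]
and the first statement follows from~\eqref{eq:leading}.

By Lemma~\ref{lem:dual}, the second statement follows if $\|y\|\le C\,\cO(L^{k-1}y)$ on $\cP$. Suppose that this fails. Then there are $y_j\in\cP$ with $\|y_j\|=1$ and $\cO(L^{k-1}y_j)\to0$, which converge weakly to some $y$. The assumed inequality and the compactness of $L^{-1}$ give $y\ne0$. Weak lower semicontinuity of the norm and Fatou's lemma give $\chi_\tau Y(\tau)y=0$ for a.e.\ $\tau\in(0,T)$.

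The partial sums of the eigenfunction expansion of $Y(\tau)y$ converge in $L^2(\Omega\times U)$ for every $U\Subset\Sigma$. Hence, for a.e.\ $x$, a subsequence converges locally uniformly in $\Sigma$, and $\tau\mapsto(Y(\tau)y)(x)$ is holomorphic. For a.e.\ $x$ this function vanishes on a set of measure $\ell(x)>0$, and so identically. Therefore $\cE(\tau)y=0$ for every $\tau>0$. The Laplace transform gives $(\phi(\lambda)+L)^{-1}y=0$, so that $y=0$, a contradiction.\fine

\emph{This proves item~\ref{it:reg1} of Theorem~\ref{th:regular}.} In fact, the lemma gives $\Dom L^2\subseteq\cR_Q$, and item~\ref{it:E} of Lemma~\ref{lem:kernel} shows that
\begin{equation}\label{eq:DomL2}
E(T)w_0\in\Dom L^2\quad\Longleftrightarrow\quad\Psi(T)w_0\in\Dom L\,.
\end{equation}

\emph{Finally we take the fourth step, which is the proof of item~\ref{it:suff} of Theorem~\ref{th:flux}.} Let $N\ne0$ and let~\eqref{eq:suff} hold. At a density point of $\{\ell=0\}$ we have $D(x,h)\to0$ as $h\to0$. Hence $\ell>0$ a.e. After decreasing $\gamma$, there is a measurable set $X\subseteq\Omega$ such that
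\[
D(x,h)\ge\gamma\quad\text{for }x\in X\,,\ 0<h\le T\,;\qquad\ell\ge\gamma\quad\text{a.e.\ in }\Omega\setminus X\,.
\]
By Lemma~\ref{lem:sweep} it is sufficient to prove that
\begin{equation}\label{eq:goalX}
\|\one_Xy\|^2\le C\bigl(\cO(y)^2+\|L^{-1}y\|^2\bigr)+\frac12\|y\|^2\qquad\text{for }y\in\cP\,.
\end{equation}
We may assume $X\ne\emptyset$. No regularity of $X$ is available, and so we localize with the help of the heat semigroup. Let $\eta\in(0,1)$. Until the end of this step $C$ does not depend on $\eta$, while $C_\eta$ may. For $s>0$ we put
\[
\begin{gathered}
u(s)=e^{-sL}y\,,\qquad X_s=\{x\in\Omega:\ \operatorname{dist}(x,X)<\eta\sqrt s\}\,,\\
\zeta_s(x)=\min\Bigl\{1,\Bigl(2-\frac{2\operatorname{dist}(x,X)}{\eta\sqrt s}\Bigr)_+\Bigr\}\,.
\end{gathered}
\]
The function $\zeta_s$ equals $1$ on $X$, vanishes in $\Omega\setminus X_s$ and is nondecreasing in $s$. Therefore
\[
\frac{\mathrm d}{\mathrm ds}\int_\Omega\zeta_su^2\dd x\ge-2\int_\Omega\zeta_s|\nabla u|^2\dd x-2\int_\Omega u\,\nabla\zeta_s\cdot\nabla u\dd x\,.
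\]
For fixed $x$, the gradient $\nabla\zeta_s(x)$ is bounded by $2/(\eta\sqrt s)$ and vanishes for $s$ outside an interval of the form $[s_1,4s_1]$. So $\int_0^{+\infty}|\nabla\zeta_s(x)|^2\dd s\le C\eta^{-2}$ for a.e.\ $x$. Furthermore $\|\sup_s|u(s)|\,\|\le C\|y\|$ by the Hardy--Littlewood maximal theorem, because the Dirichlet heat kernel is dominated by the Gaussian. We integrate on $(0,s_0)$ and use the Schwarz inequality:
\begin{equation}\label{eq:saw}
\|\one_Xy\|^2\le\|u(s_0)\|^2+2I^2+\frac C\eta\,\|y\|\,I\,,\qquad I^2=\int_0^{s_0}\|\one_{X_s}\nabla u(s)\|^2\dd s\,.
\end{equation}

We need to estimate $I$ with an error smaller than $\eta\|y\|$. Define $h=h(s)$ by $r(h)=\eta\sqrt s$, and write
\[
u(s)=f(s)+u(s/\eta^4)\,,\qquad f(s)=m(r(h)^2L)y\,,\qquad m(t)=e^{-t/\eta^2}-e^{-t/\eta^6}\,.
\]
We apply Lemma~\ref{lem:band} to this function $m$, with $\epsilon=\eta^3$, and we choose $s_0$ so that $h(s_0)=h_0$. The second term of the decomposition satisfies
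\[
\int_0^{+\infty}\|\nabla u(s/\eta^4)\|^2\dd s=\frac{\eta^4}2\|y\|^2\,.
\]
By elliptic regularity, $f(s)$ has an extension to $\R^n$ whose $H^3$ norm is at most $C\|L^{3/2}f(s)\|\le C\|L^{3/2}u(s)\|$. So~\eqref{eq:Gthick}, Lemma~\ref{lem:space} with $k=3$ and Lemma~\ref{lem:band} give, for $s\le s_0$,
\begin{align*}
\|\one_{X_s}\nabla f(s)\|&\le\frac C{\eta\sqrt s}\|\one_{G_h}f(s)\|+C\eta^2s\|L^{3/2}u(s)\|\\
&\le\frac{C_\eta\,\cO_h(y)+C\eta^2\cN_h(y)}{\sqrt s}+C\eta^2s\|L^{3/2}u(s)\|\,.
\end{align*}
We integrate the square of each term.
\begin{itemize}
\item By~\eqref{eq:scaling}, the values of $s$ for which a given $\tau$ belongs to $(\gamma h(s)/4,h(s))$ have measure at most $2\log(4/\gamma)$ with respect to $\mathrm ds/s$. Since $\cO_h(y)\le\cO(y)$, we get $\int_0^{s_0}\cO_h(y)^2\dd s/s\le C\,\cO(y)^2$.
\item We have $\int_0^{+\infty}q(t)^2\dd t/t<+\infty$, and $h\le r(h)/r(1)\le1$ for $h\le1$. Hence $\int_0^{s_0}\cN_h(y)^2\dd s/s\le C\|y\|^2$.
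\item The spectral theorem gives $\int_0^{+\infty}s^2\|L^{3/2}u(s)\|^2\dd s=\|y\|^2/4$.
\end{itemize}
It follows that $I\le C_\eta\,\cO(y)+C\eta^2\|y\|$. We insert this in~\eqref{eq:saw} and use $\|u(s_0)\|\le C_\eta\|L^{-1}y\|$ and Young's inequality:
\[
\|\one_Xy\|^2\le C_\eta\bigl(\cO(y)^2+\|L^{-1}y\|^2\bigr)+C\eta\|y\|^2\,.
\]
For small $\eta$ this is~\eqref{eq:goalX}.\fine

\paragraph{The proof of Lemma~\ref{lem:band}}

The functions $m$ for which the statement holds form a linear space, and this space is closed in the norm $\sup|m|/q$. We show first that it is sufficient to consider
\[
m_a(t)=\frac t{a+t}-\frac t{1+t}=\frac{(1-a)\,t}{(a+t)(1+t)}\,,\qquad a>0\,.
\]
Let $\omega$ be a finite signed measure on $[0,+\infty)$ which annihilates every $m_a/q$. Then the Stieltjes transform of the measure $\max\{1,t^{5/4}\}(1+t)^{-1}\dd\omega(t)$ is zero, and so $\omega=0$. Hence the functions $m_a/q$ span a dense subspace of $C_0([0,+\infty))$, as wanted.

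Let $m=m_a$. For small $h$ there are real numbers $\lambda_a,\lambda_1\ge\lambda_0$ such that
\[
\phi(\lambda_a)=a/r(h)^2\,,\qquad\phi(\lambda_1)=1/r(h)^2\,.
\]
By Assumption~\ref{ass}, both $h\lambda_a$ and $h\lambda_1$ stay in a compact subset of $(0,+\infty)$ as $h\to0$. The formula for the Laplace transform of $Z$ and the bound on $\hat N$ give, uniformly in $\mu$,
\begin{equation}\label{eq:mrep}
m(r(h)^2\mu)=\int_0^{+\infty}\kappa_h(s)\,hZ(hs,\mu)\dd s+O(\iota h^\nu)\,,
\end{equation}
where $\kappa_h(s)=e^{-\lambda_ahs}-e^{-\lambda_1hs}$ satisfies $|\kappa_h(s)|\le Cse^{-2cs}$. From~\eqref{eq:bounds}, \eqref{eq:scaling} and~\eqref{eq:q} we have, for $s\in\Sigma$,
\begin{equation}\label{eq:rescaled}
|hZ(hs,\mu)|\le Ce^{2\lambda_0h|s|}\,\frac{|s|^{-1/2}+|s|^2}{|s|}\,\bigl[q(r(h)^2\mu)+\iota h^\nu\bigr]\,.
\end{equation}
If $2\lambda_0h\le c$, the integrand in~\eqref{eq:mrep} is bounded by $C(s^{-1/2}+s^2)e^{-cs}$ times the bracket. So we can choose $M>4/\gamma$ and $h_0$ such that, for $h\le h_0$,
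\begin{equation}\label{eq:trunc}
\Bigl\|m(r(h)^2L)y-\int_{1/M}^M\kappa_h(s)\,hZ(hs)y\dd s\Bigr\|\le\frac\epsilon2\,\cN_h(y)\,.
\end{equation}

Let $U\Subset\Sigma$ be a connected open neighborhood of $[1/M,M]$. Since $y\in\cP$, the function $g_x(s)=h(Z(hs)y)(x)$ is holomorphic in $U$ for every $x$. By~\eqref{eq:rescaled},
\[
\int_\Omega\|g_x\|_{L^2(U)}^2\dd x\le C_M^2\,\cN_h(y)^2\,.
\]
If $x\in G_h$, the set $\{s\in(\gamma/4,1):\ \chi_{hs}(x)=1\}$ has measure at least $\gamma/4$. So, by Lemma~\ref{lem:time}, for every $\epsilon'>0$ there is $C$, independent of $x$, $h$ and $y$, such that
\[
\max_{[1/M,M]}|g_x|\le C\int_{\gamma/4}^1\chi_{hs}(x)|g_x(s)|\dd s+\epsilon'\|g_x\|_{L^2(U)}\,.
\]
By Minkowski's inequality, the $L^2(G_h)$ norm of the right hand side is at most $C\,\cO_h(y)+\epsilon'C_M\cN_h(y)$. The integral of $|\kappa_h|$ is bounded independently of $h$. Hence the lemma follows from~\eqref{eq:trunc} when $\epsilon'$ is small.\fine

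\section{Lack of controllability: the necessary conditions}\label{sec:nec}

Both necessary conditions on the final density come from a single inequality.

\begin{Lemma}\label{lem:weakobs}
Suppose that $\Dom L\subseteq\cR_Q$, or that $T\notin\cZ$ and the system is controllable to zero. Then
\begin{equation}\label{eq:weakobs}
\|y\|\le C\bigl(\cO(y)+\|L^{-1}y\|\bigr)\qquad\text{for }y\in\Dom L\,.
\end{equation}
\end{Lemma}
\Proof In the first case we apply Lemma~\ref{lem:dual} to $w_1=L^{-1}v$, $v\in L^2(\Omega)$. It shows that $\{y\in\Dom L:\ \cO(y)\le1\}$ is weakly bounded, hence bounded. In the second case we apply it to $w_1=E(T)w_0$, and in the same way we get $\|LE(T)y\|\le C\,\cO(y)$. By Lemma~\ref{lem:kernel}, $\|LE(T)y-\Psi(T)y\|\le C\|L^{-1}y\|$, and $\Psi(T)\ne0$.\fine

We test~\eqref{eq:weakobs} on concentrated functions. There is $c_0>0$ such that, for $x\in\Omega$ and $0<\rho\le r(T)$, the set $\Omega\cap B(x,\rho)$ contains a ball $B(x',c_0\rho)$. We fix $\varphi\in C_c^\infty(B(0,c_0))$ with $\|\Delta\varphi\|_{L^2}=1$ and put
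\[
y_{x,\rho}=\rho^{-n/2}(\Delta\varphi)\Bigl(\frac{\cdot-x'}\rho\Bigr)\,.
\]
The function $y=y_{x,\rho}$ is supported in $\Omega\cap B(x,\rho)$ and
\begin{equation}\label{eq:test}
\|y\|=1\,,\qquad|y|^2\le C\rho^{-n}\,,\qquad\rho^{-2}\|L^{-1}y\|+\rho\|L^{1/2}y\|+\rho^2\|Ly\|\le C\,.
\end{equation}

We also need to know that $Z(\tau)y$ stays close to the support of $y$.

\begin{Lemma}\label{lem:off}
Let $\zeta$ be real and Lipschitz, and let $\zeta y=0$. Then for $0<\tau\le T$
\[
\|\zeta Z(\tau)y\|\le\frac{C\,r(\tau)}\tau\,\|\nabla\zeta\|_{L^\infty}\|y\|\,.
\]
\end{Lemma}
\Proof Let $z\ne0$, $|\arg z|\le\pi-\theta$ and $v=(z+L)^{-1}y$, so that $\|v\|\le C\|y\|/|z|$. We multiply the equation of $v$ by $\zeta^2\bar v$:
\[
z\|\zeta v\|^2+\|\zeta\nabla v\|^2=-2\int_\Omega\zeta\bar v\,\nabla v\cdot\nabla\zeta\dd x\,.
\]
The modulus of the left hand side is at least $c(|z|\|\zeta v\|^2+\|\zeta\nabla v\|^2)$. Hence
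\begin{equation}\label{eq:cacc}
\|\zeta v\|\le C|z|^{-1/2}\|v\nabla\zeta\|\,.
\end{equation}
Since $\zeta Lv=-z\zeta v$, we get $\|\zeta L(z+L)^{-1}y\|\le C|z|^{-1/2}\|\nabla\zeta\|_{L^\infty}\|y\|$. We put $z=\phi(\lambda)$ in the integral which defines $Z(\tau)$ and use~\eqref{eq:contour}.\fine

\begin{Lemma}\label{lem:necessary}
If~\eqref{eq:weakobs} holds, there is $\gamma>0$ such that $D(x,h)+\iota\,\ell_h(x)\ge\gamma$ for every $x\in\Omega$ and $h\in(0,T]$.
\end{Lemma}
\Proof Let $M$ be so large that $M^{2\nu}\ge2$. We put
\[
\sigma=h/M^2\,,\qquad\rho=r(\sigma)\,,\qquad y=y_{x,\rho}\,,\qquad B=B(x,r(h))\,.
\]
Then $2\rho\le r(h)\le M^2\rho$ and $\|L^{-1}y\|\le CM^{-4\nu}$. The constants below do not depend on $x$ and $h$, and only those denoted $C_M$ depend on $M$. We split the integral $\cO(y)$ into three parts.

\emph{The times $\tau<\sigma/M$.} By~\eqref{eq:bounds} and~\eqref{eq:test}, $\|Z(\tau)y\|\le C\tau^{-1}(\tau/\sigma)^{2\nu}$. The contribution of these times is at most $CM^{-2\nu}$.

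\emph{The times $\tau>M\sigma$.} Here $\|Z(\tau)y+R(\tau)y\|\le C\tau^{-1}(\sigma/\tau)^{2\nu}$, which again contributes at most $CM^{-2\nu}$. If $N\ne0$ we must add
\[
\int_0^T|R(\tau)|\,\|\chi_\tau y\|\dd\tau\le\int_0^{T/M}|R(\tau)|\dd\tau+C_M\Bigl(\int_\Omega\ell\,y^2\Bigr)^{1/2}\le CM^{-\nu}+C_M\ell_h(x)^{1/2}\,.
\]

\emph{The times $\sigma/M<\tau<M\sigma$.} Outside $B$ we use Lemma~\ref{lem:off}, with $\zeta=0$ on $B(x,r(h)/2)$, $\zeta=1$ outside $B$ and $|\nabla\zeta|\le2/r(h)$:
\[
\int_{\sigma/M}^{M\sigma}\|\one_{\Omega\setminus B}Z(\tau)y\|\dd\tau\le C\int_0^{h/M}\Bigl(\frac\tau h\Bigr)^\nu\frac{\mathrm d\tau}\tau\le CM^{-\nu}\,.
\]
Inside $B$ we use that $\tau Z(\tau)$ is bounded on $(0,T]$ and commutes with $L^{1/2}$. So $v=\tau Z(\tau)y\in H^1_0(\Omega)$ satisfies $\|v\|+\rho\|\nabla v\|\le C$. The Sobolev and H\"older inequalities give $\kappa\in(0,1/2)$ such that $\|\one_Wv\|\le C(|W|/\rho^n)^\kappa$ for every measurable $W$. By Jensen's inequality,
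\[
\int_{\sigma/M}^{M\sigma}\|\one_B\chi_\tau Z(\tau)y\|\dd\tau\le\frac{C_M}h\int_0^h\Bigl(\frac1{|B|}\int_B\chi_\tau\Bigr)^\kappa\dd\tau\le C_MD(x,h)^\kappa\,.
\]

We insert these estimates in~\eqref{eq:weakobs} and find
\[
1\le CM^{-\nu}+C_M\bigl(D(x,h)^\kappa+\iota\,\ell_h(x)^{1/2}\bigr)\,.
\]
It remains to fix $M$ so that $CM^{-\nu}\le1/2$.\fine

\emph{Lemmas~\ref{lem:weakobs} and~\ref{lem:necessary} complete the proof of Theorem~\ref{th:main} and prove item~\ref{it:nec} of Theorem~\ref{th:flux}.}

\emph{Now we prove item~\ref{it:equiv} of Theorem~\ref{th:flux}.} Condition~\eqref{eq:suff} implies $\Dom L\subseteq\cR_Q$, and so it implies~\eqref{eq:nec} by the same lemmas. For the converse we note that, for fixed $h_1$,
\begin{equation}\label{eq:largeh}
D(x,h)\ge c\,D(x,h_1)\qquad\text{for }h_1\le h\le T\,.
\end{equation}
Hence it is sufficient to check~\eqref{eq:suff} for small $h$. If $\ell$ is uniformly continuous, this follows from~\eqref{eq:nec}, because $\ell_h\le\ell+\gamma/2$ in $\Omega$ for small $h$. If $Q$ ends before $T$, then $D=0$ for small $h$. In this case~\eqref{eq:nec} and Lebesgue's differentiation theorem give $\ell\ge\gamma$ a.e., which implies~\eqref{eq:suff}.\fine

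\emph{Finally we prove item~\ref{it:reg2} of Theorem~\ref{th:regular}.} If $Q$ ends before $T$, then~\eqref{eq:leading} with $k=2$ holds uniformly on the times at which the control acts. So $\cR_Q\subseteq\Dom L^2$, and~\eqref{eq:regular} is necessary by~\eqref{eq:DomL2}.

If every $w_0\in\Dom L$ can be steered to zero, the argument of Lemma~\ref{lem:weakobs} gives $\|E(T)y\|\le C\,\cO(y)$ on $\Dom L$. We replace $y$ with $Ly$, where $y\in C_c^\infty(\Omega)$, and use~\eqref{eq:leading}:
\[
|\Psi(T)|\,\|y\|\le C\Bigl(\int_\Omega\ell\,y^2\Bigr)^{1/2}+C\|L^{-1}y\|\,.
\]
We choose $y=y_{x,\rho}$ at a Lebesgue point $x$ of $\ell$ and let $\rho\to0$. The result is $\ell(x)\ge c\,\Psi(T)^2$.\fine

\begin{Remark}\label{rem:Lp}
{\rm The failure of a slowly moving ball is not caused by the bound on the controls. Let $N=0$ and $T\notin\cZ$, and suppose that $Q$ does not meet $B(x,d)\times(T-h,T)$ for some ball $B(x,d)\subseteq\Omega$ and some $h>0$. Then controllability to zero fails also in $L^p(0,T;L^2(\Omega))$, for every $p\in(1,+\infty)$ such that $\|\cE(\cdot)\|\in L^{p'}(0,T)$.

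In fact, let $y=y_{x,\rho}$ with $\rho<d/2$. We apply~\eqref{eq:cacc} to $j\ge2/\nu$ nested cutoff functions and get $\|\chi_\tau Z(\tau)y\|\le Cr(\tau)^j/\tau\le C\tau$ for $\tau<h$. Moreover $\|Z(\tau)y\|\le C\rho^2/(\tau r(\tau)^2)$. So $\sup_\tau\|\chi_\tau Z(\tau)y\|\to0$ as $\rho\to0$. But, by the proof of Lemma~\ref{lem:weakobs}, controllability would imply~\eqref{eq:weakobs} with the $L^{p'}$ norm in time in place of the $L^1$ norm.\fine}
\end{Remark}

\section{Moving balls and semilinear equations}\label{sec:cons}

\emph{First we prove Corollary~\ref{cor}.}

In item~\ref{it:fixed}, the set $Q$ is thick at $T$ if $|\Omega\setminus\omega|=0$. Otherwise both $D(x,h)$ and $\ell_h(x)$ tend to zero at a density point of $\Omega\setminus\omega$, and the necessary conditions fail.

In item~\ref{it:ballflux}, let $x\in\Omega$ be a Lebesgue point of $\ell$ with $|x-\xi(T)|>r_0$. Then $D(x,h)=0$ for small $h$, and~\eqref{eq:nec} gives $\ell(x)\ge\gamma$. This proves necessity.

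For sufficiency, let $x\in\omega$ and let $h$ be small. Since $\partial\omega$ is Lipschitz, $\omega\cap B(x,r(h))$ contains a ball of radius $c\,r(h)$. During $(T-h,T)$ the center $\xi$ moves by $O(h)=o(r(h))$. Hence the concentric ball of half the radius is active during the whole of this interval. Together with~\eqref{eq:largeh}, this shows that $D$ is bounded from below on $\omega\times(0,T]$. So~\eqref{eq:suff} holds.

In item~\ref{it:speed}, controllability gives $D\ge\gamma$. We choose $x_1,x_2\in\Omega$ with $|x_1-x_2|=2r_0+3d$, $d>0$, and we let $h$ be so small that $r(h)\le d$. The times $t>T-\gamma h/2$ contribute at most $\gamma/2$ to $D(x_i,h)$. So there are $t_1,t_2\in(T-h,T-\gamma h/2)$ such that $|\xi(t_i)-x_i|<r_0+d$, and the path has length at least $d$ on this interval. We apply this to a geometric sequence of values of $h$, with ratio $\gamma/2$, and obtain the logarithmic bound.

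Conversely, let $\xi_0$ be a smooth curve of period $1$ which passes within distance $r_0/2$ of every point of $\Omega$. There is $\epsilon>0$ such that, for every $x\in\Omega$, we have $|\xi_0(s)-x|<r_0$ on a part of measure at least $\epsilon$ of each interval of length $1$. We put $\xi(t)=\xi_0(\log(T-t))$. Then $|\xi'(t)|\le C/(T-t)$, and every point is active for a time at least $\epsilon h/e$ in $(T-h,T)$. So $Q$ is thick at $T$.\fine

The constant $C_*$ in Lemma~\ref{lem:cost} does not depend on the length of the control interval. Thanks to this fact we can treat perturbations which are neither small nor analytic in time, for example bounded potentials which depend on $x$ and $t$.

\begin{Theorem}
Let $N=0$ and let $Q$ be thick at $T$. Let $g:(0,T)\times L^2(\Omega)\to L^2(\Omega)$ be measurable in $t$ and globally Lipschitz in $w$, uniformly in $t$, with $g(\cdot,0)$ bounded. For every $w_0\in L^2(\Omega)$ and $w_1\in\Dom L$ there is $F\in L^\infty(0,T;L^2(\Omega))$ such that the mild solution of
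\[
K*w'=\Delta w+g(t,w)+\chi_QF\,,\qquad w(0)=w_0\,,\qquad w=0\ \text{ on }\partial\Omega
\]
satisfies $w(T)=w_1$.
\end{Theorem}
\Proof The mild solution is the bounded solution of~\eqref{eq:solution} with $g(s,w(s))$ added to $\chi_QF(s)$. It exists and is unique by the contraction principle, since $\|\cE(\cdot)\|\in L^1(0,T)$. We denote it by $w_F$, and by $\bar w$ when $F=0$.

Let $\mathcal F_h$ be the space of the functions in $L^\infty(0,T;L^2(\Omega))$ which vanish for $t<T-h$. For $F=\chi_QF\in\mathcal F_h$ we have
\[
w_F(T)=\bar w(T)+\Lambda\bigl(F+\mathcal G(F)\bigr)\,,\qquad\mathcal G(F)=g(\cdot,w_F)-g(\cdot,\bar w)\in\mathcal F_h\,.
\]
Let $k_h$ be the product of $\int_0^h\|\cE(\tau)\|\dd\tau$ and of the Lipschitz constant of $g$. If $k_h<1$, then $\mathcal G$ has Lipschitz constant at most $k_h/(1-k_h)$. We fix $h$ so that this number is at most $1/(2C_*)$.

Both $E(T)w_0$ and $\int_0^{T-h}\cE(T-t)g(t,\bar w(t))\dd t$ belong to $\Dom L$. Hence, by Lemma~\ref{lem:cost}, $w_1-\bar w(T)=\Lambda H_0$ with $H_0\in\mathcal F_h$.

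Now we use the iteration of Graves~\cite{Gr}, starting from $F_0=0$. Given $F_j$ and $H_j$, Lemma~\ref{lem:cost} provides $U_j=\chi_QU_j\in\mathcal F_h$ with $\Lambda U_j=\Lambda H_j$ and $\|U_j\|_\infty\le C_*\|H_j\|_\infty$. We put
\[
F_{j+1}=F_j+U_j\,,\qquad H_{j+1}=\mathcal G(F_j)-\mathcal G(F_{j+1})\,.
\]
Then $\|H_{j+1}\|_\infty\le\|H_j\|_\infty/2$, and $\Lambda(F_j+\mathcal G(F_j)+H_j)=w_1-\bar w(T)$ for every $j$. So $F_j$ converges, and its limit is the required control.\fine

\appendix
\section{Appendices}

\subsection{Two inequalities on sets of positive measure}

Both lemmas are elementary forms of well known facts.

\begin{Lemma}\label{lem:time}
Let $U\subseteq\mathbb C$ be open and connected, let $I\subseteq U$ be a compact real interval and let $\gamma,\epsilon>0$. There is $C$ such that
\[
\max_I|g|\le C\int_W|g(s)|\dd s+\epsilon\|g\|_{L^2(U)}
\]
for every $g$ holomorphic in $U$ and every measurable $W\subseteq I$ with $|W|\ge\gamma$.
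\end{Lemma}
\Proof Otherwise there are $g_j$ and $W_j$ with $\max_I|g_j|=1$, $\|g_j\|_{L^2(U)}\le1/\epsilon$ and $\int_{W_j}|g_j|\to0$. By Montel's theorem a subsequence converges locally uniformly to some $g\not\equiv0$, and $\int_{W_j}|g|\to0$. Since $g$ has finitely many zeros in $I$, there is $c>0$ such that $|\{s\in I:\ |g(s)|<c\}|\le\gamma/2$. Then $\int_{W_j}|g|\ge c\gamma/2$, a contradiction.\fine

\begin{Lemma}\label{lem:space}
Let $X,G\subseteq\R^n$, with $G$ measurable, and suppose that $|G\cap B(x,\rho)|\ge\gamma|B(x,\rho)|$ for every $x\in X$. Let $X'=\{x:\ \operatorname{dist}(x,X)<\rho\}$. Then for $0\le i<k$ and $f\in H^k(\R^n)$
\[
\rho^i\|\nabla^if\|_{L^2(X')}\le C\bigl(\|f\|_{L^2(G)}+\rho^k\|\nabla^kf\|_{L^2(\R^n)}\bigr)\,,
\]
where $C$ depends only on $n$, $k$ and $\gamma$.
\end{Lemma}
\Proof By scaling we may take $\rho=1$. We choose a maximal $1$-separated set $\{x_j\}\subseteq X$. The balls $B_j=B(x_j,2)$ cover $X'$ and have bounded overlap. By the Poincar\'e inequality there are polynomials $P_j$ of degree less than $k$ such that
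\[
\|f-P_j\|_{H^k(B_j)}\le C\|\nabla^kf\|_{L^2(B_j)}\,.
\]
Moreover $\|P_j\|_{H^k(B_j)}\le C\|P_j\|_{L^2(G\cap B_j)}$. This is seen as in Lemma~\ref{lem:time}, because the unit sphere of the space of these polynomials is compact and a nonzero polynomial vanishes only on a null set. Hence
\[
\|f\|_{H^k(B_j)}\le C\bigl(\|f\|_{L^2(G\cap B_j)}+\|\nabla^kf\|_{L^2(B_j)}\bigr)\,.
\]
We square and sum over $j$.\fine

\subsection{The proof of Lemma~\ref{lem:kernel}}\label{app:kernel}

The argument is the usual one for holomorphic resolvent families, see~\cite{P,Pr}. For $\tau\in\Sigma$ we have $\operatorname{Re}(\lambda\tau)\le-|\lambda\tau|\sin(\theta/2)$ on the two half lines of $\partial S$. Furthermore $|J|\ge1/2$ and $|\phi+\mu|\ge c(|\phi|+\mu)$ in $S$. So the integrals converge locally uniformly in $\Sigma$ (uniformly in $\mu$ for $Z$), and they define holomorphic functions.

We may replace $\partial S$ with the boundary $\Gamma_\tau$ of $S\cap\{|\lambda|\ge\lambda_0+1/|\tau|\}$. On this path $|\lambda\tau|\ge1$. By Assumption~\ref{ass} and a direct computation, for $\lambda\in\Gamma_\tau$ and $j\ge0$,
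\begin{equation}\label{eq:contour}
\frac c{r(|\tau|)^2}\le|\phi(\lambda)|\le\frac{C|\lambda\tau|^2}{r(|\tau|)^2}\,,\qquad
\int_{\Gamma_\tau}|e^{\lambda\tau}|\,|\lambda\tau|^j\,|\mathrm d\lambda|\le\frac{C_je^{2\lambda_0|\tau|}}{|\tau|}\,.
\end{equation}
This gives the first and the third inequality in~\eqref{eq:bounds}. The second one follows from $\int_{\Gamma_\tau}e^{\lambda\tau}\dd\lambda=0$ and
\[
\frac\mu{J(\phi+\mu)}=1-\frac{\hat N}J-\frac\phi{J(\phi+\mu)}\,.
\]

For fixed $\mu$, both $\mu/[J(\phi+\mu)]$ and $\hat N/J$ are $O(|\lambda|^{-\nu})$ in $S$. So their stated relation with $Z$ and $R$ follows from Fubini's theorem and Cauchy's formula.

The operator $E(t)$ is bounded on $(0,T]$ because $|\hat K/[J(\phi+\mu)]|\le C/|\lambda|\le Ct$ on $\Gamma_t$. The expansions in items~\ref{it:E} and~\ref{it:second} follow from
\[
\frac\mu{\phi+\mu}=1-\frac\phi{\phi+\mu}\,,\qquad\frac{\mu^2}{\phi+\mu}=\mu-\phi+\frac{\phi^2}{\phi+\mu}\,,\qquad
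\Psi'(\tau)=\frac1{2\pi i}\int_{\partial S}e^{\lambda\tau}\phi(\lambda)\dd\lambda\,.
\]
Finally let $N=0$. The function $\hat K(\lambda)/\lambda^2$ is the Laplace transform of $k_0t+\int_0^t(t-s)K_0(s)\dd s$. We invert it along $\partial S$ and differentiate twice. This gives $K_0=\Psi$ a.e.\ on $(0,+\infty)$.\fine

\end{document}
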